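# Counting the Components of the Rank Constrained Feasible Sets in Semidefinite Programming, with Application to Local Minima

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathcal M_r$ be the set of positive semidefinite $n\times n$ matrices of rank $r$ that satisfy $m$ linear equations. We ask how the largest possible number of connected components of $\mathcal M_r$ changes as $r$ is raised. For fixed $m\ge3$, large $n$ and systems without singular points, this number has exact order $n^{m-1}$ for every $r$ with $r(r+3)/2\le m$, while for every larger $r$ the set is connected. In the first range of ranks we also find an open set of semidefinite programs, with compact feasible set and a unique optimum of rank one, whose rank $r$ restriction has at least a constant times $n^{m-1}$ non-global local minima.

**Key Words.** Semidefinite programming, Quadratic equality constraints, Connected components, Local minima, Hyperbolic polynomials.

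**AMS Classification.** 90C22, 90C26, 14P25.

## 1. Introduction

The solutions of $m$ equations $x^TA_ix=c_i$ in $\mathbb R^n$ may fall into many connected components, and this obstructs any descent method. Orsi, Mahony and Moore (1999) replace $xx^T$ by a positive semidefinite matrix of rank $r$. This gives a family of feasible sets $\mathcal M_1,\dots,\mathcal M_n$, the last of which is convex. They motivate the family by the expectation that the potential number of components falls as $r$ grows. We ask how fast it falls.

The same sets underlie the method of Burer and Monteiro (2003). Building on the rank bound of Barvinok (1995) and Pataki (1998), and on Boumal et al. (2020), Waldspurger and Waters (2020) located the rank at which its spurious local minima disappear. For compact regular problems there are generically none if $r(r+3)/2>m$. For smaller $r$, under further geometric hypotheses, they produce at least one for a set of costs of positive measure. Exponentially many are known in matrix completion (Yalçın et al., 2022), where the number of measurements grows with $n$.

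At rank one, Degtyarev et al. (2012) showed that three real quadrics can have order $n^2$ components. Lerario (2016), improving Barvinok (1997), bounded the total Betti number of $m$ quadrics by $O(n^{m-1})$. Our concern is with higher ranks. For fixed $m$ and $r\ge2$ we know of no earlier lower bound, on components or on local minima, that grows with $n$.

We show that the order of growth does not fall at all until the set becomes connected. Let $m\ge3$, $r(r+3)/2\le m$ and $n\ge2(r+1)m^2$. Then the largest number of components of $\mathcal M_r$, over systems without singular points, lies between

$$\frac14\left\lfloor\frac{n}{(r+1)m^2}\right\rfloor^{m-1}\quad\text{and}\quad C_m\,n^{m-1}.$$

With $20$ constraints, for instance, the order is $n^{19}$ at each of the ranks $1,\dots,5$, and there is one component from rank $6$ on. The same lower bound holds for the number of non-global local minima, on an open set of compact problems whose relaxation is exact. The lower bounds are the contribution of this paper. The upper bound and the connectedness follow quickly from the work cited above.

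The difficulty is one of economy. Near the threshold essentially every constraint is needed to trap a single matrix of rank $r$, yet all constraints but one must also multiply the number of traps by a factor of order $n$. Our constraints perform both tasks at once. The construction uses several familiar devices: iterated Chebyshev polynomials, linear functionals on polynomials as in moment relaxations (Lasserre, 2001), small perturbations of reducible curves in the manner of Harnack and Hilbert, and the theorem of Helton and Vinnikov (2007).

Section 2 states the problem and Section 3 proves the upper bounds. Section 4 builds a function of one variable with many sign changes. Section 5 embeds many copies of it in a rank $r$ problem, and Section 6 draws the consequences.

## 2. Problem Formulation

Let $A_0,\dots,A_m$ be real symmetric $n\times n$ matrices and let $c\in\mathbb R^m$. Put $\Phi(X)=\operatorname{tr}(A_0X)$ and

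$$\mathcal M=\{X\succeq0\mid \operatorname{tr}(A_iX)=c_i,\ i=1,\dots,m\}.$$

Write $S(r,n)$ for the positive semidefinite matrices of rank $r$, and $\bar S(r,n)$ for those of rank at most $r$. Set $\mathcal M_r=\mathcal M\cap S(r,n)$ and $\mathcal M_{\le r}=\mathcal M\cap\bar S(r,n)$. As in Orsi et al. (1999), a point $X\in\mathcal M$ is *singular* if $A_1X,\dots,A_mX$ are linearly dependent.

**Assumption 2.1.** The set $\mathcal M_1$ is non-empty and $\mathcal M$ has no singular points.

This implies the standing assumptions of that paper. By Sard's theorem, applied on each $S(r,n)$, there are no singular points for almost every $c$.

**Problem 2.2.** For $1\le r\le n$, find the largest number $N(n,m,r)$ of connected components of $\mathcal M_r$ among systems satisfying Assumption 2.1.

## 3. The Geometry of the Feasible Sets

We first observe that a sublevel set of a compact problem is itself a feasible set with the same number of constraints.

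**Lemma 3.1.** *Let $A_m\succ0$, $c_m>0$ and $\alpha\in\mathbb R$. Let $\mathcal M'$ be defined by*

$$A_i'=A_i-\frac{c_i}{c_m}A_m\quad(i<m),\qquad A_m'=\frac{\alpha}{c_m}A_m-A_0,\qquad c'=(0,\dots,0,1).$$

*Then $X\mapsto X/(\alpha-\Phi(X))$ is a rank preserving homeomorphism of $\{X\in\mathcal M\mid\Phi(X)<\alpha\}$ onto $\mathcal M'$. It takes non-singular points to non-singular points.*

*Proof.* The inverse is $X'\mapsto c_mX'/\operatorname{tr}(A_mX')$. If $\sum y_iA_i'X'=0$, taking traces gives $y_m=0$. What remains is a linear relation among the $A_iX$ whose first $m-1$ coefficients are $y_1,\dots,y_{m-1}$. □

**Lemma 3.2.** *If $\mathcal M$ has no singular points and $r\le n$, then $\mathcal M_r$ and $\mathcal M_{\le r}$ have the same number of components.*

*Proof.* Let $X\in\mathcal M_{\le r}$ have rank $s$. The map $g\mapsto(\operatorname{tr}(A_igXg^T))_i$ is a submersion at $g=I$. The implicit function theorem therefore gives a continuous map $\pi(X')=g(X')X'g(X')^T$, defined near $X$ with $g(X')$ invertible, which takes values in the affine constraint space and fixes its points.

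In Schur complement coordinates, $\bar S(r,n)$ is near $X$ the product of a ball with a neighbourhood of $0$ in $\bar S(r-s,n-s)$. So $X$ has small neighbourhoods $\mathcal U$ in which $\mathcal U\cap S(r,n)$ is connected and dense. The set $\pi(\mathcal U\cap S(r,n))$ is a connected subset of $\mathcal M_r$. It contains $\mathcal U\cap\mathcal M_r$ and has $X$ in its closure.

Hence $X$ lies in the closure of exactly one component of $\mathcal M_r$. These components are finite in number, since $\mathcal M_r$ is semialgebraic, so their closures are the components of $\mathcal M_{\le r}$. □

If $c=0$, then $\mathcal M_{\le r}$ is a cone and is connected. In the next two proofs we may therefore combine the constraints so that $c=(0,\dots,0,1)$.

**Proposition 3.3.** *For each $m\ge2$ there is a constant $C$ such that $\mathcal M_{\le r}$ has at most $C(rn)^{m-1}$ components, whatever the data.*

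*Proof.* Lerario (2016) proves that any intersection of $m$ quadrics in $\mathbb{RP}^k$ has total Betti number at most $Ck^{m-1}$, with $C$ depending only on $m$. For $\eta>0$ consider the points $[Z:\zeta]\in\mathbb{RP}^{nr}$, where $Z\in\mathbb R^{n\times r}$, such that

$$\operatorname{tr}(Z^TA_iZ)=0\quad(i<m),\qquad \operatorname{tr}(Z^TA_mZ)=\eta\|Z\|^2+\zeta^2 .$$

The formula $ZZ^T/\operatorname{tr}(Z^TA_mZ)$ maps this intersection continuously onto $\{X\in\mathcal M_{\le r}\mid\operatorname{tr}X\le1/\eta\}$. For small $\eta$ the image meets every component. □

The next statement is a topological form of the threshold of Waldspurger and Waters (2020). We include a proof for completeness.

**Proposition 3.4.** *If $r(r+3)/2>m$, then $\mathcal M_{\le r}$ is connected or empty.*

*Proof.* Put $\ell(X)=\operatorname{tr}(A_mX)$ and

$$\mathcal K=\{X\succeq0\mid\operatorname{tr}X=1,\ \operatorname{tr}(A_iX)=0,\ i<m\}.$$

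Scaling identifies $\mathcal M_{\le r}$ with $\mathcal Z=\{X\in\mathcal K\mid\operatorname{rank}X\le r,\ \ell(X)>0\}$.

The smallest face $\mathcal F(X)$ of $\mathcal K$ containing $X$ consists of the members whose range lies in that of $X$. If $X$ has rank $s$, its dimension is at least $s(s+1)/2-m$ (Pataki, 1998), and this is at least $2$ when $s>r$. Thus extreme points have rank at most $r$, and $\mathcal Z$ meets every face $\mathcal F$ on which $\ell$ is somewhere positive. We show by induction on dimension that $\mathcal Z\cap\mathcal F$ is connected.

This is clear if all points of $\mathcal F$ have rank at most $r$. Otherwise $\dim\mathcal F\ge2$, and $\mathcal Z\cap\mathcal F$ lies in the connected set $\mathcal B=\partial\mathcal F\cap\{\ell>0\}$, where $\partial$ denotes relative boundary. Suppose that $\mathcal Z\cap\mathcal F$ splits into disjoint non-empty relatively closed sets $\mathcal Z_1,\mathcal Z_2$. By induction, for $X\in\mathcal B$ the face $\mathcal F(X)$ meets exactly one $\mathcal Z_i$. Call $i$ the colour of $X$. Both colours occur.

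Let $X_j\to X$ in $\mathcal B$, with all $X_j$ of colour $i$. By Carathéodory's theorem $X_j\succeq t_jE_j$, where $0<t_j\le1$, $E_j$ is an extreme point of $\mathcal F(X_j)$, and $t_j\ell(E_j)\ge\ell(X_j)/(\dim\mathcal F+1)$. Then $E_j\in\mathcal Z_i$. Passing to a subsequence gives $X\succeq tE$ with $t>0$ and $E\in\mathcal Z_i$, so $X$ has colour $i$. Both colour classes are therefore closed in $\mathcal B$, a contradiction. □

## 4. An Oscillating Eigenvalue Function

In this section we use matrices of size about $d$ to produce a function with about $d^2/2$ sign changes.

A real ternary form $C$ is *hyperbolic* with respect to $e$ if $C(e)\ne0$ and $t\mapsto C(v+te)$ has only real roots for every $v\in\mathbb R^3$. It is *strictly hyperbolic* if these roots are simple for $v\notin\mathbb Re$. By compactness, strict hyperbolicity is an open condition. We use the following theorem (Helton and Vinnikov, 2007; Lewis et al., 2005).

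> A ternary form $C$ of degree $k$ that is hyperbolic with respect to $e$ equals $C(e)\det M$, where $M$ is a real symmetric $k\times k$ matrix of linear forms with $M(e)=I$.

Fix $\theta=1/100$ and $\mathcal I=[-1/20,1/20]$.

**Lemma 4.1.** *For every $d\ge2$ there are symmetric matrices $F_0,F_1$ of size $d$, symmetric matrices $G_0,G_1$ of size $d+2$, a vector $b\in\mathbb R^d$ with $|b|\le\theta$, and a unit vector $u\in\mathbb R^{d+2}$ with the following properties. Put*

$$\lambda(s)=\lambda_{\min}(G_0+sG_1),\qquad F(s)=F_0+sF_1-\lambda(s)I,\qquad G(s)=G_0+sG_1-\lambda(s)I,$$

$$h(s)=s^2+\lambda(s)-b^TF(s)^{-1}b .$$

(i) *On $\mathcal I$ one has $|\lambda|\le1$, $|h|\le\theta$, $F\succeq\frac12I$ and $G\succeq\frac18(I-uu^T)-\theta I$.*

(ii) *There are $\binom{d+3}{2}$ points $s_1<s_2<\cdots$ of $\mathcal I$ at which $h$ is non-zero and alternates in sign.*

*Proof.* Use homogeneous coordinates $(s,\mu,w)$. Put $e=(0,-1,1)$ and

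$$M=wF_0+sF_1-\mu I,\qquad D=\det M,\qquad C_1=(s^2+\mu w)D-w^3\,b^T\operatorname{adj}(M)\,b .$$

The form $C_1$ has degree $d+2$.

*Choice of $F_0,F_1,b$.* Begin with $b=0$, $F_0=I+\tau\operatorname{diag}(1,\dots,d)$, and $F_1$ equal to $\tau$ times the adjacency matrix of a path, where $\tau>0$ is small. Then $M(e)\succ0$, and $M$ has corank at most one away from the origin. Hence $D$ is strictly hyperbolic with respect to $e$. So is $s^2+\mu w$. The two have no common real zero except the origin, because $M=(w-\mu)I+O(\tau)$ on the unit sphere and $w\ne\mu$ at the non-trivial zeros of $s^2+\mu w$. Thus $C_1$ is strictly hyperbolic.

The parameters $(F_0,F_1,b)$ for which $C_1$ is reducible over $\mathbb C$ form an algebraic set. This set is proper. Indeed, take $F_1=0$, $F_0=\operatorname{diag}(1,\dots,d)$ and $b=(1,\dots,1)^T$. Then $C_1(s,\mu,1)=D(\mu)s^2+R(\mu)$ with $R$ coprime to $D$, and $-R/D$ has simple poles and so is not a square. After an arbitrarily small perturbation of our initial choice, $C_1$ is therefore both irreducible and strictly hyperbolic.

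Consider the box $|s|\le1/10$, $-1\le\mu\le1/3$, $w=1$. If $\tau$ and the perturbation are small, then $|b|\le\theta$ and $F_0\succ0$, and on the box $M\succeq\frac12I$ and

$$C_1/D=s^2+\mu-b^TM^{-1}b$$

is as close as we wish to $s^2+\mu$, together with its first derivatives. For each $s$ it then has exactly one zero $\mu_1(s)$ in the box. This zero is simple, and we may assume $|\mu_1(s)+s^2|\le\theta/10$.

*A nearby curve.* By irreducibility, no non-zero polynomial of degree at most $d+1$ vanishes on the arc $\{(s,\mu_1(s))\mid s\in\mathcal I\}$. These polynomials form a space of dimension $\binom{d+3}2$. So there are that many points $s_1<s_2<\cdots$ in $\mathcal I$ for which evaluation at $(s_i,\mu_1(s_i))$ gives independent functionals.

Take a polynomial in this space with values $(-1)^i$ at these points. Homogenize it to degree $d+2$ and subtract a small positive multiple of $(-\mu)^{d+2}$. The resulting form $\Pi$ still alternates in sign at these points, and $\Pi(0,-1,0)<0$.

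For small $\epsilon>0$ the form $C_2=C_1+\epsilon\Pi$ is hyperbolic with respect to $e$. Hence $C_2=C_2(e)\det M_2$ with $M_2(e)=I$. On the segment $(0,-1,w)$, $0\le w\le1$, we have $M\succ0$ and so $C_1\le-wD$. Also $\Pi<0$ near $w=0$. Thus $C_2<0$ on the whole segment for small $\epsilon$, and consequently $M_2(0,-1,0)\succ0$. After a congruence, $M_2$ takes the form $wG_0+sG_1-\mu I$, with $M_2(e)\succ0$.

*Verification.* For small $\epsilon$ and $|s|\le1/10$, the form $C_2$ has exactly one zero in the box. This zero is simple and tends uniformly to $\mu_1(s)$ as $\epsilon\to0$. The edge $\mu=-1$ of the box contains $e$ and no zero of $C_2$, so $M_2\succ0$ along it. The zero is therefore $\lambda(s)$, and all other eigenvalues of $G_0+sG_1$ exceed $1/3$. We may assume $|\lambda(s)+s^2|\le\theta/5$.

At the point $(s,\lambda(s),1)$ we have $h=C_1/D=-\epsilon\Pi/D$. For small $\epsilon$ this gives (ii) and $|h|\le\theta$. The bounds on $\lambda$ and $F$ are already established.

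Finally, let $u$ be a unit null vector of $G(0)$, so that $G(0)\succeq\frac14(I-uu^T)$. For $s\in\mathcal I$,

$$G(s)=\tfrac12G(0)+\tfrac12G(2s)+\big(\tfrac12\lambda(0)+\tfrac12\lambda(2s)-\lambda(s)\big)I .$$

Here $G(2s)\succeq0$, and the scalar is at least $-s^2-2\theta/5\ge-\theta$. This proves (i). □

Call $(s_{i-1},s_{i+1})$ a *well* if $h(s_i)<0$. The wells are disjoint, and there are at least $\frac12\big(\binom{d+3}2-3\big)\ge d^2/4$ of them.

## 5. Construction of the Constraints

Throughout this section,

$$m\ge3,\qquad \frac{r(r+3)}2\le m,\qquad p=m-2,\qquad d=\left\lfloor\frac n{(r+1)m^2}\right\rfloor\ge2 .$$

We construct a cost and $m-1$ homogeneous constraints under which every well is repeated $d^{p-1}$ times. Fix the data of Lemma 4.1.

Let $T$ be the Chebyshev polynomial of degree $d$. It preserves $[-1,1]$, and it maps $d$ disjoint open subintervals homeomorphically onto $(-1,1)$. Define polynomials $t_j$ of degree less than $d$ by

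$$T(\xi)-T(x)=(\xi-x)\sum_{j=0}^{d-1}t_j(x)\xi^j .$$

Let $\mathcal C=\{x\in[-1,1]^p\mid x_{k+1}=T(x_k),\ k<p\}$. This curve is parametrized by $x_1$.

**The variables.** Let $\mathcal S$ be the set of monomials $\xi_k^j$ with $1\le k\le p$ and $0\le j<d$, the monomial $1$ being counted once. Let $\mathcal P$ be the span of $1$ and of all $\xi_kf$ with $f\in\mathcal S$. Then $\mathcal S\subset\mathcal P$ and $\dim\mathcal P\le p^2d+1$.

We write $X=ZZ^T$ with $Z\in\mathbb R^{n\times r}$, and divide the rows of $Z$ into three groups.

* The first group lists the values on monomials of a linear map $Y:\mathcal P\to\mathbb R^{(r+1)\times r}$. The rows of $Y[f]$ are $Y_0[f],\dots,Y_r[f]$. We put $U=Y[1]$, with rows $U_0,\dots,U_r$, and $\Gamma=UU^T$.
* The second group lists the values on $1,\xi_1,\dots,\xi_p$ of a linear map $W$ into $\mathbb R^{(2d+2)\times r}$. The first $d$ rows of $W[f]$ are $W_F[f]$ and the others are $W_G[f]$. We abbreviate $W_F=W_F[1]$ and $W_G=W_G[1]$.
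* The remaining rows form a matrix $V$.

There is at least one row in $V$, because

$$(r+1)(p^2d+1)+(2d+2)(p+1)<(r+1)m^2d\le n.$$

All inner products and norms are Euclidean.

If $r\ge2$, consider the linear functions

$$\Gamma_{0a},\ \Gamma_{1a}\quad(2\le a\le r),\qquad\Gamma_{aa'}\quad(2\le a<a'\le r),\qquad\Gamma_{aa}-\Gamma_{22}\quad(3\le a\le r).\tag{5.1}$$

There are $r(r+3)/2-3\le p-1$ of them. This is where the hypothesis on $r$ enters. Choose symmetric matrices $E_2,\dots,E_p$ so that the quantities $\sigma_k=\operatorname{tr}(E_k\Gamma)$ list (5.1), followed by zeros. If $r=1$, take all $E_k=0$.

**The forms.** Choose $K>p+1$ so large that

$$(r+1)|\mathcal S|/K<\min\{\theta,\ \min_i|h(s_i)|\}.\tag{5.2}$$

For a parameter $0<\delta<1$, to be fixed later, put

$$a_1=1,\qquad\varepsilon_k=\delta a_{k-1},\qquad a_k=(\delta\varepsilon_k)^2\quad(2\le k\le p),\qquad q(x)=\sum_{k=1}^pa_kx_k^2 .$$

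For $x\in\mathbb R^p$ define

$$\nu_k^2=\sum_{f\in\mathcal S}\|Y[(\xi_k-x_k)f]\|^2+K\|W[\xi_k-x_k]\|^2,\qquad \omega_1=U_0-x_1U_1,$$

and for $2\le k\le p$,

$$\omega_k=Y_1[T(\xi_{k-1})-x_k],$$

$$\beta_k=\langle U,E_kY[x_k-T(\xi_{k-1})]\rangle+\sum_{j=0}^{d-1}\big\langle Y[t_j(\xi_{k-1})],\,E_kY[(\xi_{k-1}-x_{k-1})\xi_{k-1}^j]\big\rangle .$$

Put $\chi=|U_2-u^TW_G|$ if $r\ge2$, and $\chi=0$ if $r=1$. Now let

$$L_x=\sum_{k=1}^pa_k\big(\nu_k^2-K|\omega_k|^2\big)+\sum_{k=2}^p\varepsilon_k\beta_k+(p+1-q(x))\|V\|^2+\chi^2 .\tag{5.3}$$

The terms of degree two in $x$ add up to a multiple of $q(x)$. Hence

$$L_x=Q_0+\sum_{k=1}^px_kQ_k+q(x)Q_{p+1},$$

where $Q_0,\dots,Q_{p+1}$ are quadratic forms in $Z$ that do not depend on $x$, and

$$Q_{p+1}=\sum_{f\in\mathcal S}\|Y[f]\|^2+K\|W[1]\|^2-K|U_1|^2-\|V\|^2 .$$

We also need the form

$$H=|Y_1[\xi_p]|^2+\langle W_F,\ F_0W_F+F_1W_F[\xi_p]+2bU_1\rangle+\langle W_G,\ G_0W_G+G_1W_G[\xi_p]\rangle .$$

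Each of these forms is a sum, over the columns of $Z$, of one quadratic form on $\mathbb R^n$. It is therefore a linear function of $X=ZZ^T$.

Call $Z$ or $X$ *admissible* if $Q_1=\dots=Q_{p+1}=0$. At an admissible point $L_x=Q_0$ for every $x$. In particular the derivatives

$$\begin{aligned}\frac{\partial L_x}{\partial x_k}={}&-2a_k\Big(\sum_{f\in\mathcal S}\langle Y[f],Y[(\xi_k-x_k)f]\rangle+K\langle W[1],W[\xi_k-x_k]\rangle-K\langle U_1,\omega_k\rangle+x_k\|V\|^2\Big)\\&+\varepsilon_k\sigma_k-\varepsilon_{k+1}\sum_{j=0}^{d-1}\langle Y[t_j(\xi_k)],E_{k+1}Y[\xi_k^j]\rangle\end{aligned}\tag{5.4}$$

all vanish there. Here $\varepsilon_1=\varepsilon_{p+1}=0$.

The only large negative term in (5.3) is $-K|\omega_1|^2$. The terms $\beta_k$ are designed so that the constraints force (5.1) to be small, and this in turn will make $\omega_1$ small.

**Definition 5.1.** A matrix $Z$ is *aligned at $z\in\mathcal C$* if the following hold.

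(a) $Y[f]=f(z)U$ and $W[f]=f(z)W[1]$ for all $f$ in the respective domains, and $V=0$.

(b) $|U_1|=1$, $U_0=z_1U_1$, $\chi=0$, and all the functions (5.1) vanish.

(c) $Q_{p+1}=0$.

At an aligned point both (5.3) and (5.4) vanish for $x=z$. So an aligned point is admissible and has $Q_0=0$. We now prove a local converse.

Let $\mathcal J$ be the family of open intervals that the $(p-1)$-fold iterate of $T$ maps homeomorphically onto a well. These intervals are disjoint, and there are at least $d^{p-1}\cdot d^2/4=d^{m-1}/4$ of them. For $J\in\mathcal J$ put

$$\mathcal O_J=\Big\{X\in\bar S(r,n)\ \Big|\ \operatorname{tr}X<n\Gamma_{11},\ \ \Gamma_{01}/\Gamma_{11}\in J,\ \ (\Gamma_{aa'})_{1\le a,a'\le r}\succ\tfrac14\Gamma_{11}I\Big\}.$$

These are disjoint open cones in $\bar S(r,n)$. Closures and boundaries are taken in that space. Every non-zero point of $\overline{\mathcal O}_J$ has rank $r$ and has $\Gamma_{11}>0$.

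**Lemma 5.2.** *For all sufficiently small $\delta$ the following holds. If $Z$ is admissible, $|U_1|=1$ and $ZZ^T\in\overline{\mathcal O}_J$, then $Q_0\ge0$. Equality implies that $Z$ is aligned at the point $z\in\mathcal C$ with $z_1=\Gamma_{01}$.*

*Proof.* Evaluate all quantities at $x=z$, and put

$$\mathcal E^2=\sum_ka_k\nu_k^2+\|V\|^2+\chi^2 .$$

We have $\|Z\|^2\le n$. The letter $C$ denotes constants that are independent of $Z$ and $\delta$.

Let $g$ be one of the polynomials $T$, $t_j$, $\xi^j$ with $j<d$. Dividing $g(\xi_k)-g(z_k)$ by $\xi_k-z_k$ gives

$$\|Y[g(\xi_k)]-g(z_k)U\|\le C\nu_k .\tag{5.5}$$

For $k\ge2$ we have $z_k=T(z_{k-1})$. The definition of the $t_j$ then gives

$$\beta_k=\sum_j\big\langle Y[t_j(\xi_{k-1})]-t_j(z_{k-1})U,\ E_kY[(\xi_{k-1}-z_{k-1})\xi_{k-1}^j]\big\rangle .$$

By (5.5),

$$|\omega_k|\le C\nu_{k-1},\qquad|\beta_k|\le C\nu_{k-1}^2\qquad(2\le k\le p).\tag{5.6}$$

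Again by (5.5), the last sum in (5.4) differs from $T'(z_k)\sigma_{k+1}$ by at most $C\nu_k$. Since (5.4) vanishes,

$$\varepsilon_k|\sigma_k|\le Ca_k(\nu_k+\nu_{k-1}+\|V\|)+C\varepsilon_{k+1}(\nu_k+|\sigma_{k+1}|)\qquad(2\le k\le p).$$

As $\varepsilon_{k+1}\le a_k\le a_{k-1}\le1$, the right side is at most $C\sqrt{a_k}\,\mathcal E+C\varepsilon_{k+1}|\sigma_{k+1}|$. Downward induction from $k=p$ yields $\varepsilon_k|\sigma_k|\le C\sqrt{a_k}\,\mathcal E$. Because $\sqrt{a_k}=\delta\varepsilon_k$, this says

$$|\sigma_k|\le C\delta\mathcal E.\tag{5.7}$$

The choice of $z_1$ makes $\omega_1$ orthogonal to $U_1$. For $2\le a\le r$, the inner product $\langle\omega_1,U_a\rangle=\Gamma_{0a}-z_1\Gamma_{1a}$ is bounded by (5.7). The vectors $U_1,\dots,U_r$ form a basis of $\mathbb R^r$ with Gram matrix at least $\frac14I$. Hence

$$|\omega_1|\le C\delta\mathcal E .\tag{5.8}$$

Insert (5.6) and (5.8) into (5.3), using $q(z)\le p$ and $a_k\le\varepsilon_k=\delta a_{k-1}$. This gives

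$$Q_0=L_z\ge(1-C\delta)\mathcal E^2\ge\tfrac12\mathcal E^2$$

for small $\delta$. If $Q_0=0$, then $\mathcal E=0$. This gives (a) and $\chi=0$, while (5.7) and (5.8) give the rest of (b). □

Fix such a $\delta$. Let $A_1,\dots,A_{m-1}$ be the symmetric matrices of $Q_1,\dots,Q_{p+1}$.

**Proposition 5.3.** *For small $\eta>0$, the cost $\Phi=Q_0+\eta H$ has the following properties for every $J\in\mathcal J$.*

(i) *$\Phi(X)>0$ at every non-zero admissible $X\in\partial\mathcal O_J$.*

(ii) *There is an admissible $X\in\mathcal O_J$ with $\Phi(X)<0$ at which $A_1X,\dots,A_{m-1}X$ are linearly independent.*

*Proof.* Let $Z$ be aligned at $z$ with $z_1\in\bar J$, and put $s=z_p\in\mathcal I$. Condition (c) reads

$$\|W[1]\|^2=1-\rho,\qquad\rho=K^{-1}\|U\|^2\sum_{f\in\mathcal S}f(z)^2 .$$

Thus $\|W[1]\|\le1$. By (b) we have $|U_a|=|u^TW_G|\le1$ for $a\ge2$, so $\|U\|^2\le r+1$. It follows that $\rho$ is at most the left side of (5.2), and that

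$$\|Z\|^2\le(r+1)\dim\mathcal P+p+1<n.$$

Completing the square in $H$ gives

$$H=h(s)-\lambda(s)\rho+\big\|F(s)^{1/2}\big(W_F+F(s)^{-1}bU_1\big)\big\|^2+\big\|G(s)^{1/2}W_G\big\|^2 .\tag{5.9}$$

We claim that $H\le0$ implies $ZZ^T\in\mathcal O_J$. At the ends of a well $h>0$, so (5.2) and (5.9) show that $z_1$ is not an endpoint of $J$. Next, each of the two squares in (5.9) is at most $2\theta$. Lemma 4.1(i) gives

$$\|W_F\|\le2\sqrt\theta+2\theta,\qquad\|W_G\|^2-|u^TW_G|^2\le24\theta .$$

Therefore

$$|u^TW_G|^2\ge1-\theta-(2\sqrt\theta+2\theta)^2-24\theta>\tfrac12 .$$

The Gram matrix of $U_1,\dots,U_r$ is diagonal, with entries $1$ and $|u^TW_G|^2$. This proves the claim.

(i) By homogeneity we may assume $|U_1|=1$. The admissible $Z$ with $|U_1|=1$ and $ZZ^T\in\partial\mathcal O_J$ form a compact set. On this set $Q_0\ge0$ by Lemma 5.2. By that lemma and the claim, $Q_0>0$ wherever $H\le0$. Hence $Q_0+\eta H>0$ on the set for all small $\eta>0$.

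(ii) Choose $z\in\mathcal C$ with $z_1\in J$ and $z_p=s_i$, where $h(s_i)<0$. Let $\phi$ be a unit null vector of $G(s_i)$, and let $e_1,\dots,e_r$ be the standard row vectors. Put

$$U_1=e_1,\qquad U_0=z_1e_1,\qquad U_a=\tau(u^T\phi)e_a\quad(a\ge2),$$

$$W_F=-F(s_i)^{-1}b\,e_1,\qquad W_G=\tau\phi\,e_{\min(2,r)},$$

and define the remaining rows by (a). Then (b) holds.

At $\tau=0$ we have $Q_{p+1}\le K(\theta+4\theta^2-1)<0$, and $Q_{p+1}\to\infty$ as $\tau\to\infty$. So (c) holds for some $\tau>0$. The resulting point is aligned, and $H=h(s_i)-\lambda(s_i)\rho<0$ by (5.2) and (5.9). By the claim it lies in $\mathcal O_J$, and there $\Phi=\eta H<0$.

For $k\le p$, vary $W_G[\xi_k]$ in the direction $W_G$. This changes $Q_k$ at the non-zero rate $-2a_kK\tau^2$ and leaves the other constraints unchanged. The gradient of $Q_{p+1}$ is also non-zero. Hence the gradients $2A_1Z,\dots,2A_{m-1}Z$ are independent, and so are $A_1X,\dots,A_{m-1}X$. □

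## 6. Local Minima and Components

It remains to add a normalizing constraint. We choose it so that the semidefinite relaxation is exact.

**Theorem 6.1.** *Let $m\ge3$, $r(r+3)/2\le m$ and $d=\lfloor n/((r+1)m^2)\rfloor\ge2$. There is a non-empty open set of data $(A_0,\dots,A_m,c)$ for which the following hold.*

(i) *$A_m\succ0$ and $c_m>0$, so that $\mathcal M$ is compact, and Assumption 2.1 is satisfied.*

(ii) *The cost $\Phi$ has a unique minimizer on $\mathcal M$. This minimizer has rank one and negative cost.*

(iii) *The set $\{X\in\mathcal M_{\le r}\mid\Phi(X)<0\}$ has at least $d^{m-1}/4$ components that consist of matrices of rank $r$ and contain a non-global local minimizer of $\Phi$ on $\mathcal M_{\le r}$.*

*Proof.* Take $A_1,\dots,A_{m-1}$ from Section 5, and let $A_0$ be the matrix of $Q_0+\eta H$. Let $v\in\mathbb R^n$ have the entry $1$ in the row $U_0$ and in the first row of $V$, and zeros elsewhere. The $(0,0)$ entry of every $E_k$ is zero, so

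$$L_x(v)=q(x)-K+(p+1-q(x))=p+1-K$$

for all $x$. Also $H(v)=0$. Hence $v$ is admissible and $v^TA_0v<0$.

At $v$, varying the entry $Y_0[\xi_k]$ changes $Q_k$ at the rate $-2a_k$ and changes no other constraint to first order. The gradient of $Q_{p+1}$ is non-zero. Thus $A_1v,\dots,A_{m-1}v$ are independent.

Let $P$ be the orthogonal projector onto $v^\perp$. Since $v^TA_0v<0$, the matrix $A_m=\kappa P-A_0$ is positive definite for large $\kappa$. Put $c=(0,\dots,0,1)$, and rescale $v$ so that $v^TA_mv=1$. On $\mathcal M$ we have $\Phi(X)=\kappa\operatorname{tr}(PX)-1$. So $vv^T$ is the unique minimizer, with cost $-1$.

The point $vv^T$ and the suitably scaled points of Proposition 5.3(ii) are non-singular. Indeed, taking the trace of a linear relation among the $A_iX$ eliminates the coefficient of $A_mX$.

Now perturb all the data slightly. Non-singular feasible points persist with the same rank, by the submersion used in Lemma 3.2. By compactness the rank one problem then has a minimizer $v'v'^T$ with $v'$ near $v$. Its Lagrange multipliers $y$ are near $(0,\dots,0,1)$. So $S=A_0+\sum y_iA_i$ is near $\kappa P$ and satisfies $Sv'=0$. It is therefore positive semidefinite of rank $n-1$. Since $\Phi(X)-\Phi(v'v'^T)=\operatorname{tr}(SX)$ on $\mathcal M$, statement (ii) holds.

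By compactness $\Phi$ remains positive on each $\mathcal M\cap\partial\mathcal O_J$, and it remains negative somewhere in each $\mathcal M\cap\mathcal O_J$. Thus $\mathcal M\cap\mathcal O_J\cap\{\Phi<0\}$ is non-empty, and it is open and closed in the sublevel set in (iii). It contains the minimizer of $\Phi$ on the compact set $\mathcal M\cap\overline{\mathcal O}_J$. That point is a local minimizer on $\mathcal M_{\le r}$.

It is not global. The matrix $vv^T$ has $\Gamma_{11}=0$, so it lies outside $\overline{\mathcal O}_J$, and hence so does $v'v'^T$. This proves (iii).

Finally, absence of singular points is a dense condition by Sard's theorem, and an open one by compactness. Shrinking the set of data gives (i). □

The gradient flow of Orsi et al. (1999) preserves rank and decreases $\Phi$. Each component in (iii) is therefore an open region of $\mathcal M_r$ that the flow cannot leave. The minimizers in (iii) also give spurious local minima of the Burer–Monteiro factorization of width $r$. By Lemma 3.1 and Proposition 3.3, no strict sublevel set of a problem with $A_m\succ0$ has more than $O(n^{m-1})$ components, so the order in (iii) is best possible.

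We can now answer Problem 2.2.

**Theorem 6.2.** *Let $m\ge3$ and $1\le r\le n$.*

(i) *If $r(r+3)/2>m$, then $\mathcal M_r$ is non-empty and connected for every system satisfying Assumption 2.1.*

(ii) *If $r(r+3)/2\le m$ and $n\ge2(r+1)m^2$, then*

$$\frac14\left\lfloor\frac n{(r+1)m^2}\right\rfloor^{m-1}\le N(n,m,r)\le C_m\,n^{m-1},$$

*where $C_m$ depends only on $m$.*

*Proof.* Part (i) follows from Proposition 3.4 and Lemma 3.2. The upper bound in (ii) follows from Proposition 3.3 and Lemma 3.2, since $r\le m$.

For the lower bound, apply Lemma 3.1 with $\alpha=0$ to data from Theorem 6.1. The resulting set $\mathcal M'$ is defined by $m$ constraints and has no singular points. It contains a matrix of rank one, by Theorem 6.1(ii). By Theorem 6.1(iii), $\mathcal M'_r$ has at least $d^{m-1}/4$ components. □

**Remark 6.3.** The hypothesis $m\ge3$ removes only the pair $(m,r)=(2,1)$ from the range of (ii). The sets $\mathcal M'$ that attain the lower bound are unbounded. Their compact counterpart is Theorem 6.1.

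## 7. Conclusion

For a fixed number $m\ge3$ of constraints, raising the rank does not lower the order of the worst case number of components until the rank satisfies $r(r+3)/2>m$. At that point the count drops from order $n^{m-1}$ to one. Just below this threshold, a problem with an exact relaxation can still have at least a constant times $n^{m-1}$ spurious local minima, and these survive small changes in the data.

The examples are worst case ones. They use widely separated scales, they require $n$ to be large compared with $m$, and a separate example is built for each rank. We have not determined how the leading constant in $N(n,m,r)$ depends on $r$.
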